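# One Quadratic Difference Inequality Encodes Every Compact Semialgebraic System: Elimination, Freeness and the Limits of Dissipative Behavior Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies behaviors defined on the two-sided time axis by one inequality in quadratic difference form (QdF), imposed at every step. We show that every discrete-time system with a compact semialgebraic transition set is exactly the manifest behavior of one such inequality, up to scalar multiples and time shifts, once a constant coordinate is appended and zeros are inserted between samples. No auxiliary equations or initial conditions are needed, because the inequality generates its own clock. Without compactness, the semialgebraic behaviors are exactly the upsampled slices of such manifest behaviors. For rational coefficients, it is therefore undecidable whether the inequality has a nonzero solution, and deciding whether a variable is free is $\Pi^1_2$-complete. Finally, for general QdF supply rates and controllers that may be nonlinear, the existence of a dissipative controlled behavior with a free disturbance is undecidable, even for one controller with full information.

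## I. Introduction

Predictive controllers for large plants are increasingly designed from recorded trajectories. Behavioral systems theory [2] suits this task because it identifies a system with its set of trajectories. For linear time-invariant (LTI) systems the resulting calculus is exact. Interconnections are again LTI, latent variables can be eliminated at the cost of a longer lag, and the finite-length behavior of a controllable system can be parameterized by sufficiently exciting data [3].

Yan, Bao and Huang [1] add one nonlinear component to this calculus. Following Willems and Takaba [4], they treat dissipativity as a behavior. A supply rate and a storage function in quadratic difference form (QdF) [5] define a quadratic inequality that must hold at every step, and each predictive controller optimizes subject to such an inequality. The controlled behavior must be dissipative and must leave the disturbance free. This leads them to ask what remains of a QdF-based behavior when some variables are hidden, and when the remaining variables are free. They treat a single window and observe that this does not determine the answer on the infinite time axis [1, Sec. IV-C]. Their synthesis conditions are sufficient ones.

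There are good reasons to hope for an exact theory. In finite dimensions, the S-lemma describes the quadratic consequences of one strictly feasible quadratic inequality [6], and a fixed number of homogeneous quadratic equations can be tested for a nonzero solution in polynomial time [7]. Quadratic constraints summed over time admit a lossless S-procedure [8]. Dissipative LTI synthesis has an exact solution under a signature condition [9]. Recent work extends data-driven verification [10] and interconnection stability [11] to general QdF supply rates for LTI behaviors.

In the other direction, stability questions are undecidable for switched linear systems [12], piecewise affine systems [13] and predictive control with polyhedral constraints [14]. Those models have several modes, regions or constraints built in. To our knowledge, no earlier work determines what a single time-invariant QdF inequality can express.

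In this paper we obtain the following results on the time axis $\mathbb Z$.

1. Every system with a compact semialgebraic transition set is exactly the manifest behavior of one QdF inequality, after homogenization and upsampling (Theorem 2 and Corollary 3). Consequently, no algorithm decides whether a rational QdF inequality has a nonzero solution.
2. The upsampled slices of manifest behaviors of one QdF inequality are exactly the semialgebraic behaviors (Theorem 5). A manifest behavior can fail to have finite lag and can fail to be a Borel set. Freeness for rational QdFs is $\Pi^1_2$-complete.
3. For general rational QdF supply rates and possibly nonlinear controllers, the existence question in [1, Problem 1] is undecidable, even with one subsystem and one controller (Theorem 8). If the storage function is prescribed, undecidability holds for the standard $\ell_2$-gain supply rate (Theorem 9).

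Distributing several constraints over successive time steps is a familiar idea, related to the lifting of periodic systems and to the reduction from many matrices to two in [12]. The difficulty here is that a time-invariant inequality has no clock to tell it which constraint is due. The main new device is a quadratic term that forces every solution to carry one. The undecidable problems used in the reductions come from [15], [17] and [19].

Section II gives the definitions and formulates the problem. Section III contains the realization theorem, Section IV treats elimination, and Section V treats synthesis. Section VI works through an example and Section VII concludes. The proofs are in the Appendix.

**Notation.** The Euclidean norm and its induced matrix norm are denoted by $\|\cdot\|$, and $\operatorname{col}$ stacks vectors. The dimension of a variable $w$ is $\mathrm w$. The shift is $(\sigma w)(k)=w(k+1)$. For an integer $p\ge1$, the *upsampled* trajectory $w^{\uparrow p}$ satisfies $w^{\uparrow p}(tp)=w(t)$ and vanishes outside $p\mathbb Z$. We say that *no algorithm distinguishes* two properties if no algorithm halts with the correct answer on every instance that has one of them.

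## II. Preliminaries and Problem Formulation

### A. Behaviors

A behavior is a set $\mathfrak B\subset(\mathbb R^{\mathrm w})^{\mathbb Z}$ with $\sigma\mathfrak B=\mathfrak B$. We use $\mathbb Z$ in place of the half-line of [1] so that forms depending on the past are defined at every step. A behavior has *finite lag* if, for some $L$, it contains every trajectory all of whose windows of length $L+1$ occur in it.

If the variable is partitioned as $(w,\ell)$, the *manifest behavior* is
$$\pi_w(\mathfrak B)=\{w\mid \exists \ell,\ (w,\ell)\in\mathfrak B\},$$
and $\ell$ is called latent. The variable $w$ is *free* if $\pi_w(\mathfrak B)=(\mathbb R^{\mathrm w})^{\mathbb Z}$.

### B. QdF-based Behaviors and Dissipativity

A QdF of order at most $K$ is
$$Q_\Phi(w)(k)=\sum_{i,j=0}^{K}w(k-i)^\top\Phi_{ij}\,w(k-j),$$
with symmetric coefficient matrix $\widetilde\Phi=(\Phi_{ij})$. It is *rational* if $\widetilde\Phi$ is rational. It defines the behavior
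$$\mathfrak B_\Phi=\{w\mid Q_\Phi(w)(k)\ge0\ \text{ for all }k\in\mathbb Z\}.\tag{1}$$
No growth condition is placed on the trajectories.

As in [1] and [4], a behavior is *dissipative* with respect to a supply rate $s$ if, along each of its trajectories and for each $k_0$,
$$\inf_{k_1\ge k_0}\ \sum_{k=k_0}^{k_1}s(k)>-\infty.\tag{2}$$
This holds, in particular, if some storage $V\ge0$ satisfies $V(k)-V(k-1)\le s(k)$ for all $k$.

### C. Semialgebraic Behaviors

A set is *semialgebraic* if it is a finite union of sets, each defined by finitely many strict or non-strict polynomial inequalities. We call a behavior $\mathfrak S$ semialgebraic if, with $\xi=\operatorname{col}(w,\ell)$,
$$\mathfrak S=\{w\mid\exists\ell,\ (\xi(t),\xi(t-1))\in Z\ \text{ for all }t\in\mathbb Z\}\tag{3}$$
for a semialgebraic *transition set* $Z$. Longer lags are covered by storing past samples in $\ell$. The class contains polynomial, piecewise affine and switched linear systems, constrained linear predictive control loops, and finite interconnections of LTI and QdF-based behaviors.

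The following reduction is standard.

**Lemma 1.** *Every semialgebraic behavior has a representation (3) in which $Z$ is defined by inequalities*
$$q_i(\xi(t),\xi(t-1))\ge0,\qquad i=1,\dots,m,\tag{4}$$
*of degree at most two. If the original transition set is compact, the solutions of (4) can be taken to be uniformly bounded.*

*Proof:* See Appendix A.

**Example 1.** The chaotic map $\xi(t)=1-2\xi(t-1)^2$ on $[-1,1]$ has the form (4) with
$$q_1=\tfrac12\big(\xi(t)-1+2\xi(t-1)^2\big),\qquad q_2=-q_1,\qquad q_3=1-\xi(t)^2 .$$

### D. Problem Formulation

**Problem 1.**

1. Which dynamics can occur in a behavior (1) or in its manifest behaviors?
2. Given a rational QdF, can one decide whether $\mathfrak B_\Phi$ is dissipative, or whether a specified variable is free?
3. Given an LTI plant and a rational QdF supply rate, can one decide whether some controlled behavior is dissipative and leaves the disturbance free?

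Every behavior (1) contains zero and is invariant under scalar multiplication and shifts. We therefore compare it with a nonlinear behavior $\mathfrak S$ through
$$\mathcal C_p(\mathfrak S)=\{0\}\cup\big\{\alpha\,\sigma^j\operatorname{col}(1,w)^{\uparrow p}\ \big|\ \alpha\in\mathbb R,\ j\in\mathbb Z,\ w\in\mathfrak S\big\}.\tag{5}$$
No information is lost. From a nonzero member of (5), one recovers $w$ up to a shift by discarding the zero samples and dividing by the first coordinate.

## III. Realization by a Single Inequality

### A. Interleaving of Constraints

Fix $m\ge1$ and put $p=2m+3$. For a trajectory $x$, write $X(k)=\operatorname{col}(x(k),x(k-p))$. A prime marks a component of the earlier sample $x(k-p)$. Given quadratic forms $g_0,\dots,g_m$ in $X$, define
$$R(k)=\sum_{j=2}^{p-1}r_j\big(X(k-j)\big),\qquad
r_j=\begin{cases}g_0,& j\text{ even},\\ g_i,& j=2i+1.\end{cases}\tag{6}$$
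Two properties follow directly from (6).

**(P1)** If all the forms vanish at $X(l)$ for every $l\not\equiv k\pmod p$, then $R(k)=R(k+1)=0$, and $R(k+j)=r_j(X(k))$ for $2\le j\le p-1$.

**(P2)** The sum $R(k)+R(k+1)$ involves only $X(k-1),\dots,X(k-p+1)$. Each of these enters once through $g_0$ and at most once through another form.

By (P1), a trajectory supported on one residue class meets the constraints one at a time. A trajectory supported on several classes could use the surplus in one constraint to violate another. It remains to exclude such trajectories.

### B. A Self-generated Clock

Consider (4) and let $x=\operatorname{col}(a,v)$, where $a$ is scalar and $v$ has the dimension of $\xi$. Homogenization gives the quadratic forms
$$f_i=a^2q_i(v/a,\,v'/a).$$
After multiplying each $q_i$ by a positive constant, we may assume that
$$|f_i|\le a^2+\|v\|^2+\|v'\|^2.\tag{7}$$
Let $R$ be given by (6) with
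$$g_0=-\tfrac14\|X\|^2,\qquad g_i=\tfrac1{200}f_i-a^2 .$$
Introduce the filtered signals
$$c(k)=\sum_{j=1}^{p-1}(-1)^ja(k-j),\qquad b(k)=a(k)-a(k-p),\qquad e(k)=c(k)-c(k-p),$$
and define
$$Q_\Phi(x)(k)=-c(k)c(k-1)-b(k)^2-25\,e(k)^2+R(k).\tag{8}$$

**Theorem 2.** *Let $\mathfrak S$ be the set of all solutions $\xi$ of (4) on $\mathbb Z$. Suppose that $\|\xi(t)\|\le1$ for all $\xi\in\mathfrak S$ and all $t$. Then the QdF (8), whose order is at most $4m+5$, satisfies*
$$\mathfrak B_\Phi=\mathcal C_{2m+3}(\mathfrak S).$$

*Proof:* See Appendix B.

Any other uniform bound is handled by rescaling $\xi$. For rational $q_i$ and a given rational bound, the construction is effective and gives a rational QdF.

The mechanism is a parity argument. The inequality forces the nonzero values of $c$ at consecutive steps to have opposite signs. It also forces $c(k-p)$ to have the same sign as $c(k)$. Since $p$ is odd, $c$ must vanish exactly somewhere in every period. At such a zero the inequality has no surplus, and all samples outside one residue class must vanish.

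Combining Theorem 2 with Lemma 1 gives the general statement.

**Corollary 3.** *Let $\mathfrak S$ be a semialgebraic behavior with a compact transition set. Then there are an integer $p$ and a QdF $Q_\Phi$ such that $\mathcal C_p(\mathfrak S)$ is a manifest behavior of $\mathfrak B_\Phi$.*

**Remark 1.** A linear equation is a pair of inequalities of the form (4). Consider any finite network of LTI subsystems, LTI interconnections and local QdF conditions, with prescribed bounds on its signals. After upsampling, the whole network is a manifest behavior of one inequality in the sense of (5).

### C. Consequences for Verification

For a controllable LTI behavior, dissipativity with respect to a QdF can be expressed by a linear matrix inequality (LMI) [5], [10]. There is no such test for the behaviors (1). Define the *growth rate* of a behavior as $\sup_w\limsup_{k\to\infty}\|w(k)\|^{1/k}$.

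**Corollary 4.** *Among rational QdFs, no algorithm distinguishes those with $\mathfrak B_\Phi=\{0\}$ from those for which $\mathfrak B_\Phi$ has growth rate $2$. In particular, it is undecidable whether $\mathfrak B_\Phi$ is dissipative with respect to $s=-\|w\|^2$, and whether $\mathfrak B_\Phi\subset\mathfrak B_\Theta$ for a second rational QdF $Q_\Theta$.*

*Proof:* See Appendix C.

For QdFs of order zero, the inclusion $\mathfrak B_\Phi\subset\mathfrak B_\Theta$ is the subject of the S-lemma. Corollary 4 shows that the S-lemma has no effective exact extension to arbitrary order. It also shows that the growth rate cannot be computed with absolute error less than one.

## IV. Elimination and Free Variables

On a single window, hiding variables in a quadratic inequality leaves at most a Schur complement condition [1, Prop. 10]. The next theorem describes what can be left on the infinite time axis. Here the clock is part of the manifest variable, and compactness is not needed.

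**Theorem 5.** *For a behavior $\mathfrak S\subset(\mathbb R^{\mathrm w})^{\mathbb Z}$, the following are equivalent.*

1. *$\mathfrak S$ is semialgebraic.*
2. *There are an integer $p$ and a QdF in variables $(a,d,\ell)$, with $a$ scalar, such that $\mathfrak M=\pi_{(a,d)}(\mathfrak B_\Phi)$ satisfies*
$$\mathfrak S=\{w\mid\operatorname{col}(1,w)^{\uparrow p}\in\mathfrak M\}.\tag{9}$$

*When these hold, $Q_\Phi$ can be chosen so that $(a,d)$ is free in $\mathfrak B_\Phi$ if and only if $\mathfrak S=(\mathbb R^{\mathrm w})^{\mathbb Z}$. Such a QdF can be computed, with rational coefficients, from a rational description of $\mathfrak S$.*

*Proof:* See Appendix D.

Recall that $\Pi^1_2$ is the class of decision problems of the form "for every infinite sequence of integers there is another such that an arithmetical condition holds". Completeness refers to computable many-one reductions.

**Corollary 6.**

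1. *Given a rational QdF and a subset of its variables, deciding whether these variables are free in $\mathfrak B_\Phi$ is $\Pi^1_2$-complete.*
2. *Some rational QdF has a manifest behavior that does not have finite lag and is not a Borel set in the topology of pointwise convergence.*

*Proof:* See Appendix E.

**Remark 2.** It is suggested in [1, Sec. IV-C], by analogy with LTI systems, that elimination lengthens the lag. Corollary 6 shows that no finite lag need suffice. It also shows that neither freeness nor its failure is semidecidable. Hence no effectively generated hierarchy of LMI or sum-of-squares tests recognizes exactly the free instances.

## V. Dissipative Behavior Synthesis

### A. A Convex Constraint

The constructions above need not be convex in the latent variables. We now give one in which the admissible input trajectories form a convex set for each disturbance.

Let $A_1,A_2\in\mathbb Q^{\mathrm n\times\mathrm n}$ and $y,h\in\mathbb Q^{\mathrm n}$ satisfy $\|A_i\|\le\frac12$, $\|y\|\le1$ and $\|h\|\le1$. For a possibly empty word $\omega=i_1\cdots i_T$ over $\{1,2\}$, write $A_\omega=A_{i_T}\cdots A_{i_1}$. Call $\omega$ *accepting* if $h^\top A_\omega y>0$.

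The disturbance is $d=\operatorname{col}(d_0,d_1,d_2)$, the manipulated variable is $u\in\mathbb R^{\mathrm n}$, and $a=d_0+d_1+d_2$. In this section $x=\operatorname{col}(d,u)$ and $X(k)=\operatorname{col}(x(k),x(k-5))$. Define
$$
\begin{aligned}
G_1&=9(d_1^2+d_2^2)-\|u-ay\|^2,\\
G_2&=9\big(d_0^2+d_2^2+(a-a')^2\big)-\|u-A_1u'\|^2,\\
G_3&=9\big(d_0^2+d_1^2+(a-a')^2\big)-\|u-A_2u'\|^2,\\
G_4&=a^2-(h^\top u+a)^2,
\end{aligned}\tag{10}
$$
and
$$P(k)=\sum_{j=1}^4G_j\big(X(k-j)\big).\tag{11}$$
The QdF $P$ has order at most nine and is concave in $u$. By choosing unit vectors, the disturbance can reset $u$ to $y$ or force multiplication by $A_1$ or $A_2$. The last form tests the sign of $h^\top u$.

**Proposition 7.**

1. *If no word is accepting, there is a causal time-invariant map $d\mapsto u$, defined for all disturbance trajectories, such that $\|u(k)\|\le\sqrt3\,\|d(k)\|$ and $P(k)\ge0$ for all $k$.*
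2. *If a word of length $T$ is accepting, there are $\varepsilon>0$ and a trajectory $d^*$ supported on $\{0,5,\dots,5T\}$ with the following property. If $d$ is supported on $5\mathbb Z$ and agrees with $d^*$ on $[0,5T]$, then every $u$ gives $P(k)\le-\varepsilon$ at some $k\in[1,5T+4]\setminus5\mathbb Z$.*

*Proof:* See Appendix F.

### B. Existence of a Dissipative Controlled Behavior

A QdF supply rate in $(d,u)$ is a static quadratic supply rate on the output of a finite impulse response (FIR) plant, namely the plant that outputs the delayed samples of $(d,u)$. This plant is stable and controllable. In the next theorem neither the storage function nor the form of the controller is prescribed.

**Theorem 8.** *Consider rational QdF supply rates $s$ in $(d,u)$ of order at most ten, with $d$ of dimension three. No algorithm distinguishes the following cases.*

- *(a) Some causal time-invariant map $d\mapsto u$ gives $s\equiv0$ for every disturbance and satisfies $\|u(k)\|\le C\max_{0\le j\le9}\|d(k-j)\|$ for a constant $C$.*
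- *(b) There is a disturbance, vanishing for $k<0$, such that (2) fails for every trajectory $u$.*

*In particular, it is undecidable whether there exists a dissipative controlled behavior in which $d$ is free.*

*Proof:* See Appendix G.

In case (a), the controlled behavior is dissipative with zero storage. In case (b), even a controller that knows the entire future disturbance fails. The conclusion is therefore unchanged if one requires causality, finite gain, or a QdF storage with positive semidefinite coefficient matrix.

**Remark 3.** The theorem does not conflict with [9], where the controlled behavior is LTI and its input cardinality equals the positive signature of the supply rate. Here the controller may be nonlinear, and the supply rate is the rate of change of an indefinite QdF, with positive terms in the manipulated variable. Nor does it conflict with sufficient conditions such as [1, Thm. 12]. It shows that, for general QdF supply rates, such conditions cannot be improved to a decidable necessary and sufficient one.

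### C. Prescribed Storage Functions

Once a storage function has been selected, the desired behavior in [1] is described by the corresponding dissipation inequality. Freeness in this behavior is undecidable even for the standard disturbance attenuation supply rate.

**Theorem 9.** *Consider rational FIR plants $(d,u)\mapsto z$ with delays of at most nine steps and $d$ of dimension three. Let a rational storage $V=Q_\Psi(d)$ with $\widetilde\Psi\ge0$ be given, and consider*
$$V(k)-V(k-1)\le\gamma^2\|d(k)\|^2-\|z(k)\|^2\qquad\text{for all }k.\tag{12}$$
*No algorithm distinguishes the following cases.*

- *(a) Some causal time-invariant controller satisfies (12) with $\gamma=1$ for every disturbance.*
- *(b) There is a finitely supported disturbance for which no trajectory $u$ satisfies (12), whatever the value of $\gamma$.*

*Proof:* See Appendix H.

For a given disturbance, (12) is a convex constraint on $u$ over any horizon. Each online feasibility problem is thus convex, although it is undecidable whether any policy can keep the constraint satisfied for all disturbances.

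## VI. Numerical Example

We continue Example 1. Here $m=3$ and $p=9$, and the forms
$$f_1=\tfrac12(av-a^2+2v'^2),\qquad f_2=-f_1,\qquad f_3=a^2-v^2$$
satisfy (7). The QdF (8) has two scalar variables and a rational $36\times36$ coefficient matrix. For an arbitrary sequence $\xi$, its values along $x=\operatorname{col}(1,\xi)^{\uparrow9}$ are as follows.

| $j$ | $Q_\Phi(x)(9t+j)$ |
|---|---|
| $0,1$ | $0$ |
| $2,4,6,8$ | $\big(2-\xi(t)^2-\xi(t-1)^2\big)/4$ |
| $3$ | $\big(\xi(t)-1+2\xi(t-1)^2\big)/400$ |
| $5$ | $-\big(\xi(t)-1+2\xi(t-1)^2\big)/400$ |
| $7$ | $\big(1-\xi(t)^2\big)/200$ |

These values are all nonnegative exactly when $\xi$ is an orbit of the chaotic map. By Theorem 2, the multiples and shifts of these trajectories are the only solutions of the inequality.

The example also shows what is lost by summing the inequality over time. At the fixed point $\xi\equiv\frac12$, the sum of $Q_\Phi(x)$ over one period is $\frac32+\frac3{800}>0$. By the parallelogram law, at least one of $x+\sigma x$ and $x-\sigma x$ also has a positive sum over a period. Both occupy two residue classes, so neither satisfies the inequality at every step.

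## VII. Conclusion

After homogenization and upsampling, one QdF inequality on the two-sided time axis realizes any semialgebraic system with a compact transition set. The slices of its manifest behaviors are exactly the semialgebraic behaviors. The LTI elimination theorem, exact freeness tests and exact synthesis tests therefore do not extend to general QdF-based behaviors.

All the constructions use steps at which the inequality holds with equality. We do not claim that the realizations survive perturbation of the coefficients, and the complexity of these problems with a prescribed margin is not settled here. We also leave open the smallest possible upsampling factor, and whether compactness can be removed from Corollary 3.

## Appendix: Proofs

### A. Proof of Lemma 1

Write $Z=\bigcup_iZ_i$, where each $Z_i$ is defined by inequalities $g\ge0$ or $g>0$. Introduce selectors with $\beta_i^2=\beta_i$ and $\sum_i\beta_i=1$. Replace each inequality $g\ge0$ of $Z_i$ by $\beta_ig\ge0$. Replace each inequality $g>0$ by $\beta_i(g\eta^2-1)\ge0$, with a new variable $\eta$. The resulting set projects onto $Z$.

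Reduce the degrees by repeatedly introducing a new variable equal to the product of two existing ones. Write each equation as two inequalities, and append all new variables to $\ell(t)$. This gives (4).

If $Z$ is compact, it has a description with non-strict inequalities only [20, Thm. 2.7.2]. No variable $\eta$ is then needed, and every new variable is a selector or a product of bounded variables. Given a rational description, the construction is effective and rational. ∎

### B. Proof of Theorem 2

Let $x\in\mathfrak B_\Phi$, abbreviate $Q(k)=Q_\Phi(x)(k)$, and put
$$N(k)=\sum_{j=1}^{p-1}\|X(k-j)\|^2 .$$

*Step 1: the clock bounds the other signals.* Since $p$ is odd,
$$
\begin{aligned}
-c(k+1)&=c(k)+a(k)-a(k-p+1),\\
-c(k-1)&=c(k)+a(k-1)-a(k-p).
\end{aligned}
$$
We use $cb\le\frac14c^2+b^2$ and $|ca|\le2c^2+\frac18a^2$, together with $a(k-1)^2+a(k-p+1)^2\le N(k)$. These give
$$
\begin{aligned}
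-c(k)\big(c(k-1)+c(k+1)\big)&=2c(k)^2+c(k)\big(b(k)+a(k-1)-a(k-p+1)\big)\\
&\le\tfrac{25}4c(k)^2+b(k)^2+\tfrac18N(k).
\end{aligned}
$$
For $i\ge1$, (7) gives $g_i\le\frac1{200}\|X\|^2$. Hence, by (P2),
$$R(k)+R(k+1)\le-\big(\tfrac14-\tfrac1{200}\big)N(k)\le-\tfrac3{16}N(k).$$
Add the inequalities $Q(k)\ge0$ and $Q(k+1)\ge0$, and discard the nonpositive terms in $b(k+1)$ and $e(k+1)$. The result is
$$\tfrac1{16}N(k)+25\,e(k)^2\le\tfrac{25}4c(k)^2 .$$
Thus, for every $k$,
$$N(k)\le100\,c(k)^2,\qquad |c(k)-c(k-p)|\le\tfrac12|c(k)|.\tag{13}$$

*Step 2: the clock alternates.* The vectors $X(k-j)$ with $2\le j\le p-1$ occur in both $N(k)$ and $N(k-1)$. By (13),
$$R(k)\le\tfrac1{200}\min\{N(k),N(k-1)\}\le\tfrac12|c(k)c(k-1)|.$$
Therefore $0\le Q(k)\le-c(k)c(k-1)+\frac12|c(k)c(k-1)|$, which implies
$$c(k)c(k-1)\le0.\tag{14}$$

*Step 3: the clock has zeros.* Suppose that $c(k-p),\dots,c(k)$ are all nonzero. By (14) their signs alternate. Since $p$ is odd, $c(k)$ and $c(k-p)$ have opposite signs, contradicting (13). Hence $c$ has a zero in every interval $[k-p,k]$. Some residue class $k_0+p\mathbb Z$ therefore contains arbitrarily large zeros of $c$.

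*Step 4: a zero fixes the support.* Suppose that $c(k)=0$. By (13), $N(k)=0$ and $c(k-p)=0$. Then $R(k)=e(k)=0$, so $Q(k)=-b(k)^2$ and hence $b(k)=0$.

Zeros thus propagate backward in steps of $p$, and $c$ vanishes on all of $k_0+p\mathbb Z$. Since $N$ and $b$ vanish on this class, $x$ vanishes outside it and $a$ equals a constant $\alpha$ on it.

If $\alpha=0$, then $a\equiv0$ and $c\equiv0$, so (13) gives $x\equiv0$. Otherwise, define $\xi$ by
$$x(k_0+tp)=\alpha\operatorname{col}(1,\xi(t)).\tag{15}$$

*Step 5: evaluation.* Let $x$ be any trajectory that has the form (15), with $\alpha\neq0$, and vanishes outside $k_0+p\mathbb Z$. Then $a$ is $p$-periodic, so $b\equiv e\equiv0$. For $k=k_0+tp$, we have $c(k)=0$, and $c(k+j)=(-1)^j\alpha$ for $1\le j\le p-1$. By (P1),
$$
Q(k+j)=\begin{cases}
0,& j=0,1,\\[2pt]
\frac{\alpha^2}{4}\big(2-\|\xi(t)\|^2-\|\xi(t-1)\|^2\big),& j=2,4,\dots,p-1,\\[2pt]
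\frac{\alpha^2}{200}\,q_i(\xi(t),\xi(t-1)),& j=2i+1,\ 1\le i\le m.
\end{cases}
$$
If $x\in\mathfrak B_\Phi$, the last line shows that $\xi\in\mathfrak S$. Conversely, if $\xi\in\mathfrak S$, all three lines are nonnegative because $\|\xi\|\le1$. This proves both inclusions.

The oldest sample in (8) is $x(k-2p+1)$, so the order is at most $2p-1=4m+5$. ∎

### C. Proof of Corollary 4

**Lemma 10** (Hooper [15]). *It is undecidable whether a given Turing machine has a configuration, with arbitrary infinite tape contents, from which it never halts.*

We use the usual encoding of half-tapes by real numbers [13], [16]. Let the tape symbols be $1,\dots,g$. For each symbol $\nu$, let $\psi_\nu$ be the increasing affine bijection from $[0,1]$ onto $[\frac{2\nu-1}{2g+1},\frac{2\nu}{2g+1}]$. These intervals are disjoint.

A point $(\chi,\nu,l,r)$ records a machine state, the scanned symbol, and two numbers in $[0,1]$. Suppose the instruction for $(\chi,\nu)$ writes $\nu_1$, moves right and enters $\chi_1$. It permits the transitions
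$$(\chi,\nu,l,\psi_{\nu_2}(r))\ \longrightarrow\ (\chi_1,\nu_2,\psi_{\nu_1}(l),r)$$
for all $l,r\in[0,1]$ and all symbols $\nu_2$. Left moves are symmetric, and halting configurations have no successor. The transition set is a finite union of rational polytopes.

A nonhalting run gives a forward-infinite path: encode a half-tape $\nu_1\nu_2\cdots$ by the point $\bigcap_n\psi_{\nu_1}\circ\cdots\circ\psi_{\nu_n}([0,1])$. Conversely, disjointness of the intervals ensures that a revisited cell returns the symbol last written there. A forward-infinite path is therefore a nonhalting run on the tape formed by the symbols found at first visits. By compactness and a diagonal argument, a forward-infinite path exists if and only if a two-sided one does.

Lemma 1 and Theorem 2 now give, effectively, a rational QdF with $\mathfrak B_\Phi\ne\{0\}$ exactly when a nonhalting configuration exists. Every nonzero trajectory of $\mathfrak B_\Phi$ is bounded and has a nonzero periodic coordinate.

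Replacing $\Phi_{ij}$ by $2^{i+j}\Phi_{ij}$ replaces each solution $w(k)$ by $2^kw(k)$. The new behavior is either $\{0\}$ or has growth rate $2$. It is dissipative with respect to $-\|w\|^2$ exactly in the first case. For the inclusion problem, take $Q_\Theta=-\|w\|^2$. ∎

### D. Proof of Theorem 5

*Statement 2 implies statement 1.* Let $K$ be the order of the QdF. Take as latent variable at time $t$ all its samples on $[tp-K,tp+p-1]$. Require that consecutive blocks agree on their overlap and that the inequalities at $tp,\dots,tp+p-1$ hold. Require also that $(a,d)$ equals $\operatorname{col}(1,w(t))$ at $tp$ and zero at the next $p-1$ steps. This is a representation (3) of the set (9).

*Statement 1 implies statement 2.* Use a representation (4), normalized as in (7), and write $w=E\xi$. Take $x=\operatorname{col}(a,d,v,\lambda,\mu)$, where $v,\lambda,\mu$ are latent and $\lambda,\mu$ are scalar. Let $g_1,\dots,g_{\bar m}$ list the forms
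$$f_i+\lambda(a-a')\quad(1\le i\le m),\qquad \pm a\,(Ev-d)_l\quad(1\le l\le\mathrm w).\tag{16}$$
Put
$$g_0=\mu a+\mu'a'-2\|v\|^2-2\|v'\|^2,$$
and let $Q_\Phi=R$ be given by (6) with $p=2\bar m+3$.

Let $w\in\mathfrak S$, with full trajectory $\xi$. Set
$$x(tp)=\operatorname{col}\big(1,w(t),\xi(t),0,2\|\xi(t)\|^2\big)$$
and $x=0$ elsewhere. Every form is nonnegative at every time, so $\operatorname{col}(1,w)^{\uparrow p}\in\mathfrak M$.

Conversely, let $x\in\mathfrak B_\Phi$ have $(a,d)=\operatorname{col}(1,w)^{\uparrow p}$. Write $U=\|v\|^2+\|v'\|^2$. Outside $p\mathbb Z$ we have $a=a'=0$, so $g_0=-2U$ and $g_i\le U$ for $i\ge1$. By (P2),
$$0\le R(tp)+R(tp+1)\le-\sum_{j=1}^{p-1}U(tp-j).$$
Hence $v$, and with it every form, vanishes outside $p\mathbb Z$. By (P1), all the forms (16) are nonnegative on $p\mathbb Z$, where $a=a'=1$. Thus $\xi(t)=v(tp)$ satisfies (4) and $E\xi=w$. This proves (9).

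*Freeness.* If $(a,d)$ is free, (9) shows that $\mathfrak S$ contains every trajectory.

Suppose instead that $\mathfrak S$ contains every trajectory, and let $(a,d)$ be arbitrary. It suffices to make every form nonnegative at every time. Each form couples samples from only one residue class, so we treat the classes separately. Divide a class into maximal intervals on which $a$ has a constant value $\alpha$.

- If $\alpha=0$, put $v=0$ and $\mu=0$ on the interval.
- If $\alpha\ne0$, extend $d/\alpha$ from the interval to a trajectory on the whole class. Choose a solution $\xi$ of (4) with this manifest part. On the interval, put $v=\alpha\xi$ and $\mu=2\|v\|^2/\alpha$.

Then $g_0$ and $a(Ev-d)$ vanish identically. Where $a=a'$, both samples lie in the same interval, so every $f_i$ is nonnegative. Where $a\ne a'$, choose $\lambda$ so that $\lambda(a-a')\ge\max_i|f_i|$. All forms are now nonnegative, so $(a,d)$ is free.

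Each step in the construction of $Q_\Phi$ is effective and preserves rationality. ∎

### E. Proof of Corollary 6

A *real-time Büchi one-counter automaton* is a nondeterministic finite automaton with a nonnegative integer counter, initially zero. Each move reads one letter, may test the counter for zero, and changes it by at most one. An infinite word is accepted if some run visits the set $F$ of accepting states infinitely often.

**Lemma 11** (Finkel [17], [18]). *Deciding whether such an automaton accepts every infinite word is $\Pi^1_2$-complete. Some such automaton accepts a set that is not Borel.*

Freeness states that, for every manifest trajectory, there is a latent trajectory satisfying countably many rational polynomial inequalities. Coding real numbers by rapidly convergent rational sequences shows that this is a $\Pi^1_2$ statement.

For hardness, take an automaton with alphabet $\Omega=\{1,\dots,g\}$ and initial state $\chi_0$. We define a semialgebraic behavior $\mathfrak S$ with scalar manifest variable $w$ and latent variable $(\chi,n,\tau)$. The variable $\chi$ ranges over the states, coded as integers, and one extra value $\bot$. Primes denote the previous sample. We require $\tau\ge0$ and one of the following:

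- $w\notin\Omega$ and $(\chi,n)=(\chi_0,0)$;
- $w\in\Omega$ and $\chi=\chi'=\bot$;
- $w\in\Omega$, the automaton can move from $(\chi',n')$ to $(\chi,n)$ on $w$, and either $\chi'\in F$ or $\tau\le\tau'-1$.

For an infinite word $\omega$, let $w_\omega(t)=0$ for $t\le0$ and $w_\omega(t)=\omega_t$ for $t\ge1$. Any latent trajectory for $w_\omega$ is a run on $\omega$ from time zero. It visits $F$ infinitely often, since otherwise $\tau$ would become negative. Conversely, an accepting run gives a latent trajectory, with $\tau$ equal to the time remaining until a visit to $F$. Hence
$$w_\omega\in\mathfrak S\iff\omega\text{ is accepted}.\tag{17}$$

Suppose that every word is accepted, and let $w$ be arbitrary. After each value outside $\Omega$ comes a maximal stretch of letters, possibly empty. Extend this stretch to an infinite word if it is finite, and follow an accepting run of that word. On a stretch of letters that is infinite to the left, use $\chi=\bot$. This shows that $w\in\mathfrak S$.

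Together with (17), this proves that $\mathfrak S=\mathbb R^{\mathbb Z}$ exactly when every word is accepted. Theorem 5 and Lemma 11 give the first statement.

For the second statement, take an automaton whose language is not Borel. By (9) and (17), this language is the preimage of $\mathfrak M$ under the continuous map $\omega\mapsto\operatorname{col}(1,w_\omega)^{\uparrow p}$. Hence $\mathfrak M$ is not Borel. If $\mathfrak M$ had finite lag, every rejected word would be rejected on the basis of a finite prefix. The language would then be closed, a contradiction. ∎

### F. Proof of Proposition 7

*Statement 1.* Let $\mathcal K$ be the closed convex hull of all the vectors $A_\omega y$. It contains $y$, lies in the unit ball, and is invariant under $A_1$ and $A_2$. Since no word is accepting, $-1\le h^\top\zeta\le0$ for all $\zeta\in\mathcal K$.

Put $\theta_i=|d_i|/(|d_0|+|d_1|+|d_2|)$, with $\theta=(1,0,0)$ when $d=0$. Consider
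$$\zeta(k)=\theta_0(k)y+\big(\theta_1(k)A_1+\theta_2(k)A_2\big)\zeta(k-5).$$
Each update maps $\mathcal K$ into itself and contracts distances by a factor of at most $\frac12$. Starting from $y$ at time $k-5M$ and letting $M\to\infty$ therefore defines a solution in $\mathcal K$. This solution is a causal time-invariant function of $d$. Set $u=a\zeta$, so that $\|u\|\le|a|\le\sqrt3\,\|d\|$.

The vector $\zeta$ is a convex combination of $y$, $A_1\zeta'$ and $A_2\zeta'$, all of which lie in the unit ball. Its distance from the one with weight $\theta_i$ is at most $2(1-\theta_i)$. Moreover, $|a|(1-\theta_i)\le\sum_{j\ne i}|d_j|$. It follows that
$$\|u-ay\|\le2|d_1|+2|d_2|,$$
and, for $i=1,2$,
$$\|u-A_iu'\|\le|a|\,\|\zeta-A_i\zeta'\|+|a-a'|\le2\sum_{j\ne i}|d_j|+|a-a'|.$$
The Cauchy–Schwarz inequality gives $G_1,G_2,G_3\ge0$. Finally, $G_4=a^2\big(1-(1+h^\top\zeta)^2\big)\ge0$. Hence $P\ge0$.

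*Statement 2.* Let $\omega=i_1\cdots i_T$ and $\eta=h^\top A_\omega y\in(0,1]$. Put $\varepsilon=\eta^2/16$. Let $d^*(0)$ be the unit vector with $d_0=1$. For $1\le t\le T$, let $d^*(5t)$ be the unit vector with $d_{i_t}=1$.

Let $d$ be as in the statement. Outside $5\mathbb Z$ we have $d=d'=0$, so all the forms (10) are nonpositive there. Consequently,
$$P(5t+j)\le G_j(X(5t)),\qquad 1\le j\le4.$$
Suppose that $P(5t+j)>-\varepsilon$ for all $0\le t\le T$ and $1\le j\le4$. Using $G_1$ at $t=0$ and $G_{1+i_t}$ at $t\ge1$, we obtain
$$\|u(0)-y\|<\eta/4,\qquad\|u(5t)-A_{i_t}u(5t-5)\|<\eta/4 .$$
Since $\|A_i\|\le\frac12$, summing the errors gives $\|u(5T)-A_\omega y\|<\eta/2$. Therefore $h^\top u(5T)>\eta/2$, and
$$P(5T+4)\le1-\big(1+h^\top u(5T)\big)^2<-\eta\le-\varepsilon .$$
This is a contradiction. ∎

### G. Proof of Theorem 8

**Lemma 12** ([19]). *Given rational $A_1,A_2,y,h$, it is undecidable whether $h^\top A_\omega y>0$ for some word $\omega$.*

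This is the strict threshold problem for probabilistic automata on two letters, with the threshold subtracted from each entry of the acceptance vector. Positive rescaling does not affect the answer, so the norm bounds of Section V-A may be assumed.

Add a scalar manipulated variable $u_0$ and define
$$\bar P(k)=P(k)-u_0(k)^2,\qquad s(k)=\bar P(k)-\bar P(k-1).$$
The supply rate $s$ is rational and has order at most ten.

If no word is accepting, use the controller of Proposition 7 and put $u_0(k)=\sqrt{P(k)}$. Then $\bar P\equiv0$, so $s\equiv0$. By (10), $P(k)$ is bounded above by a quadratic form in $d(k-1),\dots,d(k-9)$. This gives the bound on the manipulated variables, so case (a) holds.

If a word of length $T$ is accepting, concatenate the blocks $d^*,2d^*,3d^*,\dots$, each of length $5(T+1)$, starting at time zero. By Proposition 7, homogeneity and time invariance, every input gives $\bar P(k)\le-\varepsilon M^2$ at some step of the $M$th block. Since
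$$\sum_{k=0}^{k_1}s(k)=\bar P(k_1)-\bar P(-1),$$
condition (2) fails, so case (b) holds.

An algorithm distinguishing the two cases would contradict Lemma 12. ∎

### H. Proof of Theorem 9

By (10) and (11), $P(k)=D(k)-\|z_1(k)\|^2$. Here $D$ is a nonnegative rational quadratic form in $d(k-1),\dots,d(k-9)$, and $z_1$ is a rational FIR function of $(d,u)$.

Write $S(k)=\sum_{j=1}^9\|d(k-j)\|^2$ and choose a rational $\mu>0$ with $D\le\mu S$. A nonnegative rational quadratic form is a sum of squares of rational linear forms: diagonalize it over $\mathbb Q$ and write each coefficient as a sum of four rational squares. We can therefore compute a rational FIR function $z_2$ of $d$ with $\mu S-D=\|z_2\|^2$.

Choose a rational $\kappa>0$ with $9\mu\kappa^2\le1$, and set
$$z=\kappa\operatorname{col}(z_1,z_2),\qquad V(k)=\mu\kappa^2\sum_{j=0}^{8}(9-j)\|d(k-j)\|^2 .$$
Then $V(k)-V(k-1)=\mu\kappa^2\big(9\|d(k)\|^2-S(k)\big)$. Hence (12) is equivalent to
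$$(\gamma^2-9\mu\kappa^2)\|d(k)\|^2+\kappa^2P(k)\ge0.\tag{18}$$

If no word is accepting, the controller of Proposition 7 satisfies (18) with $\gamma=1$. Otherwise, take $d=d^*$. Every input gives $P(k)<0$ at some $k\notin5\mathbb Z$. At that step $d(k)=0$, so (18) fails for every $\gamma$. Lemma 12 completes the proof. ∎
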